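# Volume transmission with arbitrarily many varicosities: effective equation, variance, and firing correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic PDE model of volume transmission, neurotransmitter diffuses among small nerve varicosities that switch at random between release and absorption. For a fixed number of varicosities, the leading-order mean concentration is known not to depend on firing correlations. We analyze the model uniformly in the number of varicosities. We assume that they are equal, well-separated small spheres that leave no large gaps, and that firing is stationary with a uniform chance of returning to quiescence. Away from the varicosities, we prove that the random concentration is approximated in every moment by the solution of a parabolic Anderson equation with a source. It follows that the averaged equation gives an asymptotic lower bound for the mean. This bound is attained if and only if the variance vanishes asymptotically. Unless switching is extremely fast, both properties are equivalent to an explicit condition on pair correlations. For Markov firing and a fixed number of varicosities, we find the leading term of the variance. Finally, for varicosities of any smooth shape and size, we prove that more correlated firing, in the orthant order, increases every moment of the concentration. This establishes the first part of a conjecture of Lawley and Shankar.

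## 1. Introduction

Neuromodulators such as serotonin and dopamine reach many of their targets by diffusing through the extracellular space, a process called volume transmission. The axonal swellings that release them, called varicosities, are also the sites of reuptake. One wants to know what concentration these switching sources and sinks maintain, and how steady it is.

Lawley, Best, and Reed [10] modeled this process in one dimension by a diffusion equation with switching boundary conditions. In three dimensions, with $N$ spherical varicosities of radius $\varepsilon$, the large-time mean concentration satisfies

$$
\mathbb E c\sim\varepsilon\theta^{(1)},\qquad \theta^{(1)}=\frac{\sum_n\pi_1^{(n)}}{\sum_n\pi_0^{(n)}},\tag{1.1}
$$

where $\pi_1^{(n)}=1-\pi_0^{(n)}$ is the probability that neuron $n$ is firing. Lawley [9] proved this leading-order law. Lawley and Shankar [12] treated general shapes and found the next term by formal matched asymptotics. They left the variance as an open problem, and conjectured that more correlated firing gives a larger mean.

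These results hold $N$ and the domain fixed as $\varepsilon\to0$, so a molecule crosses the domain many times before it is absorbed. Tissue is in the opposite regime. With the serotonin values quoted in [12], namely radius $0.3\,\mu$m and density $2.6\times10^6$ per mm$^3$, the screening length $(4\pi\cdot\text{radius}\cdot\text{density})^{-1/2}$ is about $10\,\mu$m. A nucleus is far larger than this.

In this paper we describe the random concentration itself, with errors that are uniform in $N$, in the size of the domain, and in the firing correlations. This lets us decide when (1.1) survives in a large domain and what replaces it otherwise. We also address the variance and the conjecture.

Several earlier lines of work are relevant. For static absorbing holes, the appearance of a bulk killing term is classical [3, 14], and our matching argument is a time-dependent version of the corrector method of [3]. Grebenkov and Kolokolnikov [6] recently emphasized that fixed-$N$ expansions for static traps break down when $N$ is large. Rapidly switching Robin and Wentzell conditions on a fixed boundary are averaged in [4, 1]. The uptake rate of a single gated sphere was computed by Szabo, Shoup, Northrup, and McCammon [15]. We take the use of Brownian local time from [9], and the pullback construction of stationary solutions from [11]. The difficulty here is that all the holes may stop absorbing at once, may switch arbitrarily fast, and need not be independent.

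The results are stated below, and section 2 sets up the problem. Section 3 derives the effective equation. Section 4 treats the mean and variance, and section 5 treats firing correlations. Section 6 contains examples, and section 7 discusses the limits of the analysis.

### 1.1. Main results

Let $V_n=B(x_n,\varepsilon)\subset U\subset\mathbb R^3$ for $1\le n\le N$, and let $E=U\setminus\bigcup_n\overline V_n$. The firing process $J(t)\in\{0,1\}^N$, $t\in\mathbb R$, is stationary and right-continuous, with finitely many jumps in bounded intervals. Its natural filtration is $\mathcal F_t$. We study the stationary solution of the dimensionless model of [12],

$$
\begin{aligned}
\partial_tc&=\Delta c&&\text{in }E,&\qquad \partial_\nu c&=0&&\text{on }\partial U,\\
c&=0&&\text{on }\partial V_n\text{ if }J_n(t)=0,& \partial_\nu c&=1&&\text{on }\partial V_n\text{ if }J_n(t)=1,
\end{aligned}\tag{1.2}
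$$

where $\nu$ is the outward normal of $E$.

Fix a smooth bounded connected domain $U_0$ and a number $\kappa\in(0,1)$. Except in Theorem 6, we assume that $\varepsilon$ is small and that the following conditions hold.

**(A1)** $U=LU_0$ for some $L\ge1$. The balls $B_n=B(x_n,1)$ have disjoint closures contained in $U$. Every ball of radius $\varepsilon^{-1/2}$ centered in $\overline U$ contains at least $\kappa\min(L,\varepsilon^{-1/2})^3$ of the points $x_n$.

**(A2)** $\mathbb P(J_n(t+1/\varepsilon)=0\mid\mathcal F_t)\ge\kappa$ almost surely, for all $n$ and $t$.

The process $J$ need not be Markov. Constants $C$ depend only on $U_0$, $\kappa$, and the moment exponent $p\in[1,\infty)$. In particular, they do not depend on $N$, $L$, $\varepsilon$, or the law of $J$. We write $\|\cdot\|_p$ for the norm in $L^p(\mathbb P)$, and $E_{\rm out}=\overline U\setminus\bigcup_nB_n$.

In section 3.1 we attach to each varicosity a deterministic function $b_n(x)$ and a random function $a_n(x,t)$. They are supported in $\overline B_n$ and satisfy

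$$
0\le a_n\le b_n\le C\varepsilon,\qquad \int b_n=4\pi\varepsilon+O(\varepsilon^2).
$$

The function $a_n$ is computed from the past of $J_n$ alone, by solving a one-dimensional heat equation. Put $a=\sum_na_n$ and $b=\sum_nb_n$.

**Theorem 1 (effective equation).** *Assume (A1) and (A2). The problem*

$$
\partial_tw=\Delta w-aw+b\quad\text{in }U,\qquad\partial_\nu w=0\quad\text{on }\partial U\tag{1.3}
$$

*has a unique solution on $U\times\mathbb R$ with uniformly bounded second moments. This solution is stationary, and*

$$
\sup_{x\in E_{\rm out}}\|c(x,t)/\varepsilon-(w(x,t)-1)\|_p\le C\sqrt\varepsilon .
$$

Equation (1.3) is a parabolic Anderson equation [2] with a source. Its coefficients become explicit on the scale of the screening length. Let

$$
\Lambda=1+\max_n\mathbb E[\text{number of switches of }J_n\text{ in unit time}].
$$

**Corollary 2 (tissue limit).** *Assume (A1) and (A2), and let $\varepsilon\to0$ with $L=\varepsilon^{-1/2}$ and $\varepsilon^2\Lambda\to0$. Suppose that*

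$$
\varepsilon^{3/2}\sum_n\delta_{\sqrt\varepsilon x_n}\to\rho(x)\,dx,\qquad
\varepsilon^{3/2}\sum_n(1-J_n(t/\varepsilon))\,\delta_{\sqrt\varepsilon x_n}\,dt\to\rho_0(x,t)\,dx\,dt
$$

*vaguely, the second convergence being in law. If $y_\varepsilon\in E_{\rm out}$ and $\sqrt\varepsilon y_\varepsilon\to x$, then $c(y_\varepsilon,t/\varepsilon)/\varepsilon$ converges in finite-dimensional distributions, and with all moments, to the solution started at time $-\infty$ of*

$$
\partial_tu=\Delta u+4\pi(\rho-\rho_0)-4\pi\rho_0u\quad\text{in }U_0,\qquad\partial_\nu u=0\quad\text{on }\partial U_0.\tag{1.4}
$$

The two measures always converge along a subsequence, so (1.4) describes every limit in this scaling.

Next we average the coefficients. Let $\bar a=\mathbb Ea$. Define $\bar w$, $\theta$, and the stationary centered field $Z$ by

$$
-\Delta\bar w+\bar a\bar w=b,\qquad\theta=\bar w-1,\qquad(\partial_t-\Delta+\bar a)Z=(\bar a-a)\bar w,\tag{1.5}
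$$

with Neumann conditions on $\partial U$. The function $\theta(x)$ takes the place of $\theta^{(1)}$. It is constant if the neurons are identically distributed. The field $Z$ is the linear response to the firing.

**Theorem 3 (sharp criterion).** *Assume (A1) and (A2). For every $x\in E_{\rm out}$,*

$$
\mathbb Ec(x,t)/\varepsilon\ge\theta(x)+C^{-1}\operatorname{Var}Z(x,t)-C\sqrt\varepsilon.\tag{1.6}
$$

*Along any sequence of models with $\varepsilon\to0$, the following are equivalent, the suprema being over $E_{\rm out}$:*

$$
\text{(i) }\sup|\mathbb Ec/\varepsilon-\theta|\to0,\qquad
\text{(ii) }\sup\operatorname{Var}(c/\varepsilon)\to0,\qquad
\text{(iii) }\sup\operatorname{Var}Z\to0.
$$

We obtain rates under a mixing condition on each neuron separately.

**(M)** For some $\lambda\in[\kappa\varepsilon,1]$, every $n$, and every $s\ge0$, the conditional law of $(J_n(r))_{r\ge t+s}$ given $\mathcal F_t$ is almost surely within total variation distance $\kappa^{-1}e^{-\lambda s}$ of its unconditional law.

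**Theorem 4 (fluctuations).** *Assume (A1), (A2), and (M), and put $\delta=\varepsilon/\lambda$. On $E_{\rm out}$,*

$$
\|c/\varepsilon-\theta\|_p\le C\sqrt\delta,\qquad
\|c/\varepsilon-\theta-Z\|_p\le C\big(\delta\log^2(2+1/\delta)+\|\nabla\theta\|_\infty\big).
$$

To express $\theta$ and $Z$ through $J$, put $a^\circ=\sum_n\pi_0^{(n)}b_n$. Let $w^\circ$ solve the Neumann problem $-\Delta w^\circ+a^\circ w^\circ=b$, and let $g_s(x,y)$ be the Neumann heat kernel of $\Delta-a^\circ$. Set

$$
Z^\circ(x,t)=4\pi\varepsilon\sum_nw^\circ(x_n)\int_0^\infty g_s(x,x_n)\big(J_n(t-s)-\pi_1^{(n)}\big)\,ds.\tag{1.7}
$$

**Proposition 5.** *Assume (A1) and (A2). Then $\|\nabla w^\circ\|_\infty\le C\sqrt\varepsilon$, and on $E_{\rm out}$,*

$$
|\bar w-w^\circ|\le C\varepsilon\sqrt\Lambda,\qquad\|Z-Z^\circ\|_2\le C\big(\varepsilon\sqrt\Lambda+\|\nabla w^\circ\|_\infty\big).
$$

Suppose that $\varepsilon^2\Lambda\to0$ and that all neurons have the same firing probability, so that $w^\circ-1=\theta^{(1)}$. Then $\mathbb Ec/\varepsilon-\theta^{(1)}\to0$ uniformly on $E_{\rm out}$ *if and only if* $\sup\operatorname{Var}Z^\circ\to0$. This condition involves only the pair correlations of the firing. Section 6.2 shows that it can fail.

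The last result is exact. For firing processes $J$ and $J'$ with the same single-neuron laws, we call $J'$ *more correlated* than $J$ if

$$
\mathbb P\big(J_{n_1}(t_1)=\dots=J_{n_k}(t_k)=1\big)\le\mathbb P\big(J'_{n_1}(t_1)=\dots=J'_{n_k}(t_k)=1\big)\tag{1.8}
$$

for all finite choices of neurons and times. This is the upper orthant order [13].

We say that the neurons are *$(\alpha,\beta)$-Markov* if each $J_n$ is a Markov chain with respect to $\mathcal F_t$ that starts firing at rate $\beta>0$ and stops at rate $\alpha>0$. We then write $\pi_1=1-\pi_0=\beta/(\alpha+\beta)$.

An example is the *shared-input model*. Each nonempty set $S$ of neurons has a Poisson clock of rate $\gamma_S\ge0$, where $\sum_{S\ni n}\gamma_S=\alpha+\beta$ for all $n$. When this clock rings, all neurons in $S$ are reset to one common Bernoulli$(\pi_1)$ value. To *merge* disjoint inputs $S_1$ and $S_2$ is to subtract some $h>0$ from both $\gamma_{S_1}$ and $\gamma_{S_2}$ and add $h$ to $\gamma_{S_1\cup S_2}$. Successive mergers lead from independent to synchronous firing.

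**Theorem 6 (correlations).** *Let $U$ be smooth and bounded. Let the varicosities have any smooth shapes and sizes, with disjoint closures in $U$ and with $E$ connected. Do not assume (A1) or (A2).*

*(a) If $J'$ is more correlated than $J$, then $\mathbb E\prod_ic(y_i,t_i)\le\mathbb E\prod_ic'(y_i,t_i)$ for any finitely many points $y_i\in E$ and times $t_i$. If (1.8) is strict for some choice with $k=2$, and $\mathbb Ec(x,t)<\infty$ at a point $x\in E$, then $\mathbb Ec(x,t)<\mathbb Ec'(x,t)$.*

*(b) In the shared-input model, every merger strictly increases the mean at every point of $E$.*

*(c) Among all joint laws of $(\alpha,\beta)$-Markov neurons, synchronous firing maximizes every moment of $c$.*

## 2. Problem setup

Let $X$ be normally reflected Brownian motion in $\overline E$ with generator $\Delta$, independent of $J$. We write $\mathbf P_x$ and $\mathbf E_x$ for its law and expectation. Let $\ell$ be its local time on the varicosities, normalized so that the reflection term is $-\nu\,d\ell$. For a given time $t$, put

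$$
\tau=\inf\{s>0:X_s\in\partial V_n\text{ and }J_n(t-s)=0\text{ for some }n\}.
$$

Suppose that $u$ is locally bounded, continuous in the interior, and classical between switching times, and that $\partial_\nu u=0$ on $\partial U$. Itô's formula, applied between switching times, gives

$$
u(x,t)=\mathbf E_x\Big[u(X_{\tau\wedge T},t-\tau\wedge T)+\int_0^{\tau\wedge T}(\partial_t-\Delta)u\,ds+\int_0^{\tau\wedge T}\partial_\nu u\,d\ell\Big],\tag{2.1}
$$

with the integrands evaluated at $(X_s,t-s)$. Starting (1.2) from zero at time $t-T$ and letting $T\to\infty$, we obtain the stationary solution

$$
c(x,t)=\mathbf E_x\,\ell(\tau).\tag{2.2}
$$

By Lemma 8 below, all bounded initial data give the same limit. Hence $\mathbb Ec$ is the large-time mean studied in [9, 12].

Let $X^\circ$ be reflected Brownian motion in the unperforated domain $U$. For a potential $q\ge0$, define

$$
\mathcal Gh(x,t)=\mathbf E_x\int_0^\tau h(X_s,t-s)\,ds,\qquad
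G_qh(x,t)=\mathbf E_x\int_0^\infty e^{-\int_0^sq(X^\circ_r,t-r)dr}h(X^\circ_s,t-s)\,ds .
$$

For a random field $h$, write $[h]_p=\sup_{x,t}\|h(x,t)\|_p$.

The Neumann heat kernel $p_s$ of $U$ satisfies

$$
p_s(x,y)\ge\frac{e^{-C|x-y|^2/s}}{C\min(\sqrt s,L)^3},\qquad
p_s(x,y)+\sqrt s\,|\nabla_xp_s(x,y)|\le\frac{Ce^{-|x-y|^2/(Cs)}}{\min(\sqrt s,L)^3}.\tag{2.3}
$$

For $L=1$ these are the classical Gaussian estimates [5, 7], combined with the spectral gap for $s\ge1$. The general case follows by scaling.

If $\partial_\nu u=0$ on $\partial U$, then Duhamel's formula over a time $1/\varepsilon$, together with (2.3) and Minkowski's inequality, gives

$$
[\nabla u]_p\le C\big(\varepsilon^{1/2}[u]_p+\varepsilon^{-1/2}[(\partial_t-\Delta)u]_p\big).\tag{2.4}
$$

## 3. Asymptotic analysis of the concentration

### 3.1. Inner solution

We need an inner solution that follows the switching exactly and vanishes outside $B_n$. Let

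$$
\eta(r)=C_0\,(r-\tfrac12)_+(1-r)_+^2,\qquad\varphi(r)=\int_r^\infty(s-r)\eta(s)\,ds,\qquad m=\eta/\varphi\ \text{ on }[0,1),
$$

with $C_0$ chosen so that $\varphi(0)=1$. Then $\varphi''=m\varphi$. On $[0,\frac12]$ the function $\varphi$ is affine and $m=0$. Near $r=1$, $\varphi$ is of order $(1-r)^4$ and $m$ is of order $(1-r)^{-2}$.

With $r=|x-x_n|$, define

$$
f_n^*(x)=\frac{\varepsilon\varphi(r)}{r\varphi(\varepsilon)},\qquad b_n(x)=\frac{\varepsilon\eta(r)}{r\varphi(\varepsilon)}.
$$

We have $\Delta f_n^*=mf_n^*=b_n$ for $\varepsilon<r<1$. On $\partial V_n$ we have $f_n^*=1$ and $\partial_\nu f_n^*=1/(\varepsilon\varphi(\varepsilon))$. Also,

$$
\int b_n=k_*:=4\pi\varepsilon/\varphi(\varepsilon).
$$

Let $\sigma_n$ be the exit time of $X$ from $B_n$, and define

$$
f_n(x,t)=\mathbf E_x\big[e^{-\int_0^\tau m(|X_s-x_n|)ds};\ \tau<\sigma_n\big],\qquad a_n=mf_n .
$$

The function $f_n$ is radial and depends only on the past of $J_n$. It solves

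$$
(\partial_t-\Delta)f_n=-a_n,\qquad f_n|_{\partial V_n}=1\text{ if }J_n=0,\qquad\partial_\nu f_n|_{\partial V_n}=0\text{ if }J_n=1.\tag{3.1}
$$

Since $f_n^*(X_s)e^{-\int_0^sm}$ is a supermartingale, $0\le f_n\le f_n^*$. Therefore $0\le a_n\le b_n$.

By this bound and scaled interior estimates, $f_n$, $\nabla f_n$, $\nabla^2f_n$, and $\partial_tf_n$ vanish as $r\to1$, and $a_n$ is Lipschitz. We extend $f_n$ and $a_n$ by zero to $r\ge1$, where (3.1) continues to hold. We set $a_n=0$ in $V_n$.

Let $k_n(t)=\int_{\partial V_n}\partial_\nu f_n$ be the flux. Integrating (3.1) gives the mass balance

$$
\frac d{dt}\int_Ef_n=k_n-\int a_n,\qquad0\le\int_Ef_n\le C\varepsilon.\tag{3.2}
$$

**Lemma 7.** *Write $k_n=k_*(1-J_n)+k_n'$. Then $k_n'\ge0$ and $\big\|\int_t^{t+1}k_n'\big\|_2\le C\varepsilon^2\sqrt\Lambda$. Moreover, $\mathbb Ea_n=A_nb_n$ for a constant $A_n\le1$, and*

$$
\kappa\le\pi_0^{(n)}\le A_n\le\pi_0^{(n)}+C\varepsilon\sqrt\Lambda .
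$$

*Proof.* During firing, $k_n=0$. The function $v=rf_n/\varepsilon$ solves $v_t=v_{rr}$ for $\varepsilon<r<\frac12$, and $k_n=4\pi\varepsilon(v-\varepsilon v_r)|_{r=\varepsilon}$.

Suppose that the neuron has been quiescent since time $t_0$. Then $f_n\le f_n^*$ with equality at $r=\varepsilon$, so $k_n\ge k_*$. Also, $v$ dominates the solution of the heat equation that equals $1$ at $r=\varepsilon$ and vanishes at $r=\frac12$ and at $t=t_0$. Hence

$$
k_n'(t)\le C\varepsilon^2\big(1+(t-t_0)^{-1/2}\big).
$$

If a unit time interval contains $j$ switches, the Cauchy–Schwarz inequality bounds the integral of $k_n'$ over it by $C\varepsilon^2\sqrt{1+j}$. This proves the first claim.

By stationarity, $\mathbb Ev$ solves $y''=my$, and it vanishes with its derivative at $r=1$. Its Wronskian with $\varphi$ is therefore zero, so $\mathbb Ef_n=A_nf_n^*$ with $A_n\le1$. Integrating (3.2) over a unit time and taking expectations gives

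$$
A_nk_*=\pi_0^{(n)}k_*+\mathbb E\int_0^1k_n'.
$$

The bounds on $A_n$ follow, since $\pi_0^{(n)}\ge\kappa$ by (A2). ∎

### 3.2. Clearance of neurotransmitter

The next lemma supplies stability, even though there may be times at which no varicosity absorbs.

**Lemma 8.** *For all $x$, $t$, and $s\ge0$,*

$$
\mathbb E\,\mathbf P_x(\tau>s)\le Ce^{-\varepsilon s/C},\qquad
\mathbb E\,\mathbf E_xe^{-\int_0^sa(X_r^\circ,t-r)dr}\le Ce^{-\varepsilon s/C}.
$$

*The second bound also holds with $\kappa b$ in place of $a$.*

*Proof.* Let $\mathcal A=\bigcup_n\{0.6\le|x-x_n|\le0.7\}$. On this set, $b\ge\varepsilon/C$. By (A1) and the lower bound in (2.3),

$$
\varepsilon\,\mathbf E_x\int_0^{1/\varepsilon}1_{\mathcal A}(X^\circ_s)\,ds\ge1/C\quad\text{for all }x.\tag{3.3}
$$

Let $T$ be the first time at which a varicosity is hit. We may take $X=X^\circ$ until time $T$. Put $f^*=\sum_nf_n^*$, extended by $1$ inside the varicosities. By (2.3), $\mathbf E_xf^*(X^\circ_{1/\varepsilon})\le C\varepsilon$. Since $\Delta f^*=b$ in $E$, optional stopping gives

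$$
\mathbf E_x\int_0^{T\wedge1/\varepsilon}b(X_s^\circ)\,ds\le\mathbf P_x(T\le1/\varepsilon)+C\varepsilon .
$$

The rest of the integral up to time $1/\varepsilon$ has mean at most $C\,\mathbf P_x(T\le1/\varepsilon)$. Comparing with (3.3), we obtain for small $\varepsilon$

$$
\mathbf P_x(T\le1/\varepsilon)\ge1/C.\tag{3.4}
$$

Now let $x\in\mathcal A\cap B_n$. The probability of reaching $V_n$ within unit time, before leaving $B(x_n,0.8)$, is $\varepsilon/r$ times the corresponding one-dimensional probability. It is thus at least $\varepsilon/C$. Along such a path $m$ is bounded. By the tower property, (A2) holds for every time lag of at least $1/\varepsilon$. The definition of $f_n$ therefore gives

$$
\mathbb E[a(x,t)\mid\mathcal F_{t-2/\varepsilon}]\ge C^{-1}\varepsilon\,1_{\mathcal A}(x).\tag{3.5}
$$

Freeze the Brownian path, and consider the windows $I_j=[3j/\varepsilon,(3j+1)/\varepsilon]$, $j\ge0$.

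For the first bound, suppose that $X$ first touches a varicosity during $I_j$ at time $s_j$, and that this varicosity is $V_n$. Set $\xi_j=J_n(t-s_j)$ and $d_j=\kappa$. If there is no contact during $I_j$, set $\xi_j=1$ and $d_j=0$.

For the second bound, set

$$
\xi_j=e^{-\int_{I_j}a(X_s^\circ,t-s)ds},\qquad d_j=C^{-1}\varepsilon\int_{I_j}1_{\mathcal A}(X_s^\circ)\,ds .
$$

The exponent here is bounded by a constant.

In both cases $\xi_j\in[0,1]$ is $\mathcal F_{t-3j/\varepsilon}$-measurable. By (A2) in the first case and (3.5) in the second,

$$
\mathbb E[\xi_j\mid\mathcal F_{t-3(j+1)/\varepsilon}]\le1-d_j .
$$

Conditioning successively for $j=0,1,\dots$ gives $\mathbb E\prod_{j<k}\xi_j\le\prod_{j<k}(1-d_j)$.

Finally, average over the path. By the Markov property, together with (3.4) or (3.3), the result is at most $(1-1/C)^k$. At time $s=3k/\varepsilon$, the survival indicator and the exponential weight are each at most the corresponding product $\prod_{j<k}\xi_j$. This proves both bounds. The potential $\kappa b$ also satisfies (3.5), so the same proof applies to it. ∎

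Define the weight

$$
\omega(x)=\varepsilon+\varepsilon\sum_n|x-x_n|^{-2}1_{B_n}(x).
$$

**Lemma 9.** *We have*

$$
[\mathcal Gh]_p\le C[h/\omega]_{2p},\qquad[G_ah]_p\le C\varepsilon^{-1}[h]_{2p},\qquad[G_qh]_p\le C\varepsilon^{-1}[h]_p\quad\text{for }q\in\{\bar a,a^\circ,\varepsilon\}.
$$

*Proof.* Let $\chi_0$ be a smooth cutoff that equals $1$ on $[0,\frac12]$ and $0$ on $[\frac34,\infty)$. Define $\zeta=\varepsilon\chi_0(r)\log(1/r)$ in each $B_n$, and $\zeta=0$ elsewhere. In $E$ we have $0\le\zeta\le1$ and $-\Delta\zeta\ge\omega-C\varepsilon$. On $\partial E$ we have $\partial_\nu\zeta\ge0$. Itô's formula gives

$$
\sup_x\mathbf E_x\int_0^{1/\varepsilon}\omega(X_s)\,ds\le C.
$$

Split $\mathcal Gh$ into time intervals of length $1/\varepsilon$. Minkowski's and Hölder's inequalities give

$$
\|\mathcal Gh(x,t)\|_p\le[h/\omega]_{2p}\sum_{j\ge0}\mathbf E_x\Big[\mathbb P(\tau>j/\varepsilon\mid X)^{1/(2p)}\int_{j/\varepsilon}^{(j+1)/\varepsilon}\omega(X_s)\,ds\Big].
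$$

The conditional probability depends only on the path up to time $j/\varepsilon$. By the Markov property, Jensen's inequality, and Lemma 8, the $j$th term is at most $Ce^{-j/C}$. This proves the first bound.

The bound on $G_a$ follows in the same way from the second estimate in Lemma 8. For deterministic $q$, Hölder's inequality is not needed, and we use $\bar a\ge a^\circ\ge\kappa b$. ∎

Lemma 8 also gives uniqueness. Suppose that $[u]_2<\infty$, that $u$ satisfies the homogeneous switching conditions, and that $(\partial_t-\Delta)u=h$ with $[h/\omega]_2<\infty$. Letting $T\to\infty$ in (2.1) shows that $u=\mathcal Gh$. The analogous statements hold for $G_a$ and $G_q$, and we use them below without comment.

### 3.2. Outer solution and matching

*Proof of Theorem 1.* Put $w=G_ab$. By Lemma 9, $[w]_p\le C$ for all $p$. By parabolic regularity, $w$ is a classical solution of (1.3). It is stationary and unique. By (2.4),

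$$
[\nabla w]_p\le C\sqrt\varepsilon.\tag{3.6}
$$

Applying (2.1) to $f^*$ and letting $T\to\infty$ gives the exact relation

$$
c=\varepsilon\varphi(\varepsilon)\,(\mathcal Gb-1+f^*).\tag{3.7}
$$

It remains to approximate $\mathcal Gb$. Write $w_n(t)=w(x_n,t)$. Let $\chi_n=\chi(|x-x_n|/\varepsilon)$, where $\chi$ is a smooth cutoff equal to $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Define

$$
W=w-\sum_n\big(w_nf_n+\chi_n(w-w_n)\big).
$$

Near $\partial V_n$ we have $W=w_n(1-f_n)$. Thus $W$ satisfies the homogeneous switching conditions exactly.

Since $w$ solves the heat equation in $B(x_n,\frac12)$, equations (1.3) and (3.1) give $(\partial_t-\Delta)W=b-h$, where

$$
h=\sum_n\Big(a_n(w-w_n)+\dot w_n(f_n-\chi_n)-2\nabla\chi_n\cdot\nabla w-(w-w_n)\Delta\chi_n\Big).
$$

No derivative of $f_n$ appears in $h$. This is why the estimate does not depend on the switching rate.

Integrating along a segment gives $\|w-w_n\|_{2p}\le r[\nabla w]_{2p}$ in $B_n$. Interior estimates for the heat equation give

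$$
|\dot w_n(t)|=|\nabla\cdot\nabla w(x_n,t)|\le C\int_{t-1}^t\int_{B(x_n,1/2)}|\nabla w|,
$$

so $\|\dot w_n\|_{2p}\le C[\nabla w]_{2p}$. In $B_n\setminus V_n$ we also have

$$
a_n+f_n+\chi_n+|\nabla\chi_n|+r|\Delta\chi_n|\le C\varepsilon/r^2 .
$$

Hence $[h/\omega]_{2p}\le C[\nabla w]_{2p}$. By uniqueness, $\mathcal Gb-W=\mathcal Gh$, and Lemma 9 bounds this difference.

On $E_{\rm out}$ we have $W=w$ and $f^*=0$. Since $\varphi(\varepsilon)=1+O(\varepsilon)$, equation (3.7) yields

$$
\sup_{E_{\rm out}}\|c/\varepsilon-(w-1)\|_p\le C\big(\varepsilon+[\nabla w]_{2p}\big).\tag{3.8}
$$

Combining this with (3.6) proves the theorem. ∎

### 3.3. Tissue limit

*Proof of Corollary 2.* The rescaled coefficients

$$
a^\varepsilon(x,t)=\varepsilon^{-1}a(x/\sqrt\varepsilon,t/\varepsilon),\qquad b^\varepsilon(x)=\varepsilon^{-1}b(x/\sqrt\varepsilon)
$$

are bounded by $C$, and $b^\varepsilon\to4\pi\rho$ weak-$*$.

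Let $\psi$ be smooth and compactly supported in $\overline U_0\times\mathbb R$. On each rescaled ball, replace $\psi$ by its value at the center. Then use (3.2), integrate by parts in time, and apply Lemma 7. Since $N\le C\varepsilon^{-3/2}$, we obtain in $L^1(\mathbb P)$

$$
\iint a^\varepsilon\psi=4\pi\varepsilon^{3/2}\sum_n\int(1-J_n(t/\varepsilon))\,\psi(\sqrt\varepsilon x_n,t)\,dt+O(\sqrt\varepsilon+\varepsilon\sqrt\Lambda).
$$

Thus $a^\varepsilon\to4\pi\rho_0$ in law for the weak-$*$ topology.

Consider the solution of the rescaled equation (1.3) started from zero at time $t-T$. It depends continuously, in the uniform norm, on uniformly bounded coefficients with the weak-$*$ topology. Indeed, Hölder estimates give compactness, and every limit solves the limiting equation, whose solution is unique. These truncated solutions therefore converge in law.

By Lemma 8, truncation changes the value at time $t$ by at most $Ce^{-T/C}$ in $L^p$, uniformly in $\varepsilon$. Let $\varepsilon\to0$ and then $T\to\infty$, put $u=w-1$, and apply Theorem 1. Moments converge because all of them are uniformly bounded. ∎

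## 4. Mean and variance of neurotransmitter

By Lemma 7, $\kappa b\le\bar a\le b$. Hence $1\le\bar w\le1/\kappa$, and (2.4) gives $|\nabla\bar w|\le C\sqrt\varepsilon$. The same bounds hold for $w^\circ$. Put

$$
F=(\bar a-a)\bar w,\qquad z=w-\bar w,\qquad Y=Z/\bar w .
$$

Then $z=G_aF$ and $Z=G_{\bar a}F$. Since $|F|\le b/\kappa$, we have $|Y|\le1/\kappa$. By (2.4), $[\nabla Z]_p\le C\sqrt\varepsilon$.

Subtracting the equations for $z$ and $Z$ gives

$$
z-Z=G_a\big((\bar a-a)Z\big)=G_{\bar a}\big((\bar a-a)z\big).\tag{4.1}
$$

Lemma 9 then gives

$$
[Z]_p\le C[z]_p,\qquad[z]_p\le C[Z]_{2p}.\tag{4.2}
$$

### 4.1. The criterion

We use a substitution of Cole–Hopf type. The equation for $Z=\bar wY$ reads

$$
\bar w(\partial_t-\Delta)Y-2\nabla\bar w\cdot\nabla Y=F-bY .
$$

It follows that

$$
(\partial_t-\Delta+a)(\bar we^Y)=e^Y\big((1-Y)b-\bar w|\nabla Y|^2\big).
$$

Subtracting this from (1.3), we obtain the pathwise identity

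$$
w-\bar we^Y=G_a\Big(b\big(1-(1-Y)e^Y\big)+\bar we^Y|\nabla Y|^2\Big).\tag{4.3}
$$

For $|y|\le1/\kappa$ we have $0\le1-(1-y)e^y\le Cy^2$. Hence

$$
w\ge\bar we^Y,\qquad[z-Z]_p\le C\big([Z]_{4p}^2+\varepsilon^{-1}[\nabla Z]_{4p}^2\big).\tag{4.4}
$$

The second bound uses Lemma 9 and $|\nabla Y|\le|\nabla Z|+C\sqrt\varepsilon|Z|$.

*Proof of Theorem 3.* We have $\mathbb EY=0$, and $e^y\ge1+y+y^2/C$ for $|y|\le1/\kappa$. The first bound in (4.4) therefore gives

$$
\mathbb Ew\ge\bar w+C^{-1}\operatorname{Var}Z.
$$

Together with Theorem 1, this proves (1.6). In particular, (i) implies (iii).

Every point of $U$ is joined to $E_{\rm out}$ by a segment of length at most one. By the gradient bounds, the suprema of $\|Z\|_2$ and of $(\operatorname{Var}w)^{1/2}$ over $U$ differ from those over $E_{\rm out}$ by $O(\sqrt\varepsilon)$.

Since $Z$ is bounded, (4.2) gives $[z]_2\le C[Z]_4\le C[Z]_2^{1/2}$. By Theorem 1, (iii) implies (i) and (ii).

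Finally, taking expectations in (4.1) gives $\mathbb Ez=-G_{\bar a}\operatorname{Cov}(a,w)$. Therefore $\sup|\mathbb Ez|\le C\sup(\operatorname{Var}w)^{1/2}$, and so

$$
[Z]_2\le C[z]_2\le C\sup_U(\operatorname{Var}w)^{1/2}.
$$

Thus (ii) implies (iii). ∎

### 4.2. Fluctuations

*Proof of Theorem 4.* **Step 1: the inner solution forgets its past.** Restrict the expectation defining $f_n(y,t)$ to the event $\{\tau\le s/2\}$. The result depends only on $J_n$ during $[t-s/2,t]$. The discarded part is at most $f_n^*(y)$, and also at most $\mathbf E_y[f_n^*(X_{s/2});\,s/2<\sigma_n]$.

The function $\Psi=\varepsilon r^{-1}\cos r$ satisfies $\Delta\Psi=-\Psi$ and $f_n^*\le C\Psi$ in $B_n\setminus V_n$, and $\partial_\nu\Psi\ge0$ on $\partial V_n$. Thus $e^s\Psi(X_s)$ is a supermartingale until $\sigma_n$. For $r\ge\frac12$, the discarded part is therefore at most $C\varepsilon e^{-s/2}$.

Take the geometric mean of the two bounds and recall that $m\sqrt\varphi$ is bounded. This shows that the restriction changes $a_n$ by at most $C\varepsilon e^{-s/4}$. By (M),

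$$
\big|\mathbb E[F(y,t)\mid\mathcal F_{t-s}]\big|\le C\varepsilon e^{-\lambda s/4}.\tag{4.5}
$$

**Step 2: time averages.** We use the standard martingale decomposition. Let $h$ be deterministic, bounded, and compactly supported, and put $\xi=\int h(t)F(y,t)\,dt$. By (4.5), $\xi$ is the sum over $j\in\mathbb Z$ of the martingale differences

$$
D_j=\mathbb E[\xi\mid\mathcal F_{(j+1)/\lambda}]-\mathbb E[\xi\mid\mathcal F_{j/\lambda}],
$$

and

$$
|D_j|\le C\varepsilon\int_{j/\lambda}^\infty|h(t)|\,e^{-(\lambda t-j)/4}\,dt .
$$

By the Cauchy–Schwarz inequality, the squares of these bounds sum to at most $C\varepsilon^2\lambda^{-1}\|h\|_{L^2}^2$. Azuma's inequality gives

$$
\|\xi\|_p\le C\varepsilon\lambda^{-1/2}\|h\|_{L^2(\mathbb R)}.\tag{4.6}
$$

**Step 3: the linear response.** Let

$$
Z_\varepsilon(x,t)=G_\varepsilon F(x,t)=\int_U\int_0^\infty e^{-\varepsilon s}p_s(x,y)F(y,t-s)\,ds\,dy .
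$$

The times $s\le1/\lambda$ contribute at most $C\delta$ to $Z_\varepsilon$, and at most $C\varepsilon\lambda^{-1/2}$ to $\nabla Z_\varepsilon$.

For $s\in[T,2T]$ with $T=2^i/\lambda$, apply (4.6) at each fixed $y$. Then integrate over $y$, using Minkowski's inequality and (2.3). No independence between neurons is needed. The contributions to $Z_\varepsilon$ and $\nabla Z_\varepsilon$ have $L^p$ norms at most

$$
C\varepsilon\lambda^{-1/2}T^{1/2}e^{-\varepsilon T}\qquad\text{and}\qquad C\varepsilon\lambda^{-1/2}e^{-\varepsilon T}.
$$

Summing over $i\ge0$, and writing $\mathcal L=\log(2+1/\delta)$, we find

$$
[Z_\varepsilon]_p\le C\sqrt\delta,\qquad[\nabla Z_\varepsilon]_p\le C\sqrt{\varepsilon\delta}\,\mathcal L .
$$

**Step 4: conclusion.** Since $Z=Z_\varepsilon+G_{\bar a}((\varepsilon-\bar a)Z_\varepsilon)$, Lemma 9 and (4.2) give $[Z]_p+[z]_p\le C\sqrt\delta$. As $\varepsilon\le\delta$, Theorem 1 now gives the first assertion.

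We also have

$$
Z=Z_\varepsilon+G_\varepsilon((\varepsilon-\bar a)Z),\qquad z=Z_\varepsilon+G_\varepsilon((\varepsilon-a)z),
$$

and $[\nabla G_\varepsilon h]_p\le C\varepsilon^{-1/2}[h]_p$ by (2.3). Hence

$$
[\nabla Z]_p+[\nabla z]_p\le C\sqrt{\varepsilon\delta}\,\mathcal L .
$$

By (4.4), $[z-Z]_p\le C\delta\mathcal L^2$. Inserting $\nabla w=\nabla z+\nabla\theta$ into (3.8) gives the second assertion. ∎

### 4.3. Explicit form of the linear response

*Proof of Proposition 5.* The gradient bound was noted at the start of this section. Lemma 7 gives $|\bar a-a^\circ|\le C\varepsilon^2\sqrt\Lambda$. The bound on $\bar w-w^\circ$ then follows from Lemma 9 and the identity

$$
G_{\bar a}-G_{a^\circ}=G_{\bar a}(a^\circ-\bar a)G_{a^\circ}.
$$

The same identity gives, pathwise,

$$
Z=\sum_nw^\circ(x_n)\,G_{a^\circ}(\mathbb Ea_n-a_n)+O\big(\varepsilon\sqrt\Lambda+\|\nabla w^\circ\|_\infty\big).\tag{4.7}
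$$

By continuity, we may take $x$ outside the closed balls $\overline B_n$. Multiply (3.1) by the kernel $g$ and integrate by parts in space and time. This gives

$$
G_{a^\circ}a_n(x,t)=\int_0^\infty\!\!\int_{\partial V_n}\big(g_s\,\partial_\nu f_n-f_n\,\partial_\nu g_s\big)\,dS\,ds+G_{a^\circ}(a^\circ f_n)(x,t),
$$

where $g_s=g_s(x,\cdot)$ and $f_n$ is evaluated at time $t-s$. Since $a^\circ\sum_nf_n\le C\varepsilon^2$, the last terms sum over $n$ to $O(\varepsilon)$.

Extended by zero to $s\le0$, the kernel $g$ is a nonnegative solution of the heat equation in $B(x_n,\frac12)\times\mathbb R$. Let $M_{n,j}$ be the supremum of $g+|\nabla_yg|$ over $\overline V_n\times[j,j+1]$. Interior estimates give

$$
\sum_n\sum_{j\ge0}M_{n,j}\le C\,G_{a^\circ}1\le C/\varepsilon.
$$

Recall that $f_n$ is radial, that $f_n\le1$, and that $k_*=4\pi\varepsilon+O(\varepsilon^2)$. For $s\in[j,j+1]$, the integral over $\partial V_n$ therefore differs from

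$$
4\pi\varepsilon\,(1-J_n(t-s))\,g_s(x,x_n)
$$

by at most $C\big(\varepsilon^2+k_n'(t-s)\big)M_{n,j}$. By Lemma 7, the $L^2$ norms of the integrated errors sum to at most $C\varepsilon\sqrt\Lambda$. Subtracting expectations and substituting into (4.7) proves the estimate for $Z-Z^\circ$. ∎

## 5. Firing correlations

*Proof of Theorem 6.* **(a)** By (2.2),

$$
c(x,t)=\mathbf E_x\int_0^\infty1_{\{\tau>s\}}\,d\ell(s).
$$

Represent each factor $c(y_i,t_i)$ by an independent copy $X^i$. The laws of these paths do not depend on the firing. By Tonelli's theorem, it suffices to compare the probabilities of $\bigcap_i\{\tau^i>s_i\}$ with the paths frozen.

Reflected Brownian motion is almost surely in the interior at each fixed positive time. So, almost surely, no contact with a varicosity occurs at a switching time. Choose countable dense subsets $D_n^i$ of the compact sets $\{r\le s_i:X_r^i\in\partial V_n\}$. Up to a null set, the event in question is

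$$
\{J_n(t_i-r)=1\text{ for all }i,\ n,\text{ and }r\in D_n^i\}.
$$

Its probability is a decreasing limit of probabilities of the form (1.8). This proves the moment inequality.

Now suppose that (1.8) is strict for a pair of neurons $m$ and $n$, which are necessarily distinct. The probability of a switch in a time interval tends to zero with the length of the interval. By this fact and stationarity, we may take the two times to be $t-r_1$ and $t-r_2$ with $0<r_1<r_2$.

For small $h>0$, consider the paths from $x$ that, up to time $r_2+h$,

- touch $V_m$, but only during $(r_1-h,r_1+h)$;
- accumulate positive local time on $V_n$, touching it only during $(r_2-h,r_2+h)$;
- touch no other varicosity.

Since $E$ is connected, these paths have positive probability, by the Markov property and the strong maximum principle. Fix such a path and a time $s\le r_2+h$ after its first contact with $V_n$. For each of $J$ and $J'$, the probability of $\{\tau>s\}$ differs from the corresponding pair probability by at most the probability of a switch in the two windows. For small $h$, the survival probabilities are therefore strictly ordered. Integrating against $d\ell$ gives the strict inequality.

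**(b)** Let $Q$ and $Q'$ be the generators before and after the merger. For a set $T$ of neurons, write $j_T=\prod_{n\in T}j_n$. Then

$$
Qj_T=\sum_{S:\,S\cap T\ne\emptyset}\gamma_S\,(\pi_1j_{T\setminus S}-j_T).
$$

The off-diagonal coefficients in the basis $\{j_T\}$ are nonnegative. So $e^{sQ}$ preserves the cone $\mathcal C$ of nonnegative combinations of the $j_T$. This cone is also closed under products.

We have $(Q'-Q)j_T=0$ unless $T$ meets both $S_1$ and $S_2$. In that case, with $y_i=j_{T\cap S_i}$,

$$
(Q'-Q)j_T=h\,j_{T\setminus(S_1\cup S_2)}\big(\pi_1(1-y_1)(1-y_2)+\pi_0y_1y_2\big)\ge0 .
$$

For $f\in\mathcal C$, it follows that

$$
e^{sQ'}f-e^{sQ}f=\int_0^se^{(s-r)Q'}(Q'-Q)e^{rQ}f\,dr\ge0 .
$$

Starting from a fixed state, the probabilities in (1.8) are obtained by alternately applying the semigroup and multiplying by a monomial. By induction, they are ordered. Moving the starting time to $-\infty$ gives (1.8) for the stationary processes.

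For $m\in S_1$ and $n\in S_2$, put $\gamma_{mn}=\sum_{S\ni m,n}\gamma_S$. Considering the most recent reset of either neuron gives

$$
\operatorname{Cov}(J_m(t),J_n(t))=\frac{\pi_0\pi_1\gamma_{mn}}{2(\alpha+\beta)-\gamma_{mn}} .
$$

The merger increases this covariance strictly. The means are finite, because the window argument of Lemma 8, with windows of unit length, gives exponential tails for $\tau$ in any fixed geometry. Part (a) now applies.

**(c)** Let $P_{ij}(s)$ be the transition probabilities of one neuron. Since $P_{01}\le P_{11}$,

$$
\mathbb E[J_n(t+s)\mid\mathcal F_t]\le P_{11}(s).
$$

Order the times in (1.8) and condition successively, starting with the latest. The joint firing probability is at most $\pi_1\prod_iP_{11}(t_{i+1}-t_i)$, which is its value under synchronous firing. Part (a) completes the proof. ∎

## 6. Examples

### 6.1. Identical Markov neurons

Assume (A1) and (A2), and let the neurons be $(\alpha,\beta)$-Markov with any joint law. Then $A_n=A$ for all $n$, and $\theta=1/A-1$ is constant. We compute it.

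Let $v_j(r)=\mathbb E[rf_n/\varepsilon;\,J_n(t)=j]$. Taking expectations in (3.1), as in [8], gives

$$
v_0''=(m+\beta)v_0-\alpha v_1,\qquad v_1''=(m+\alpha)v_1-\beta v_0,
$$

with $v_0(\varepsilon)=\pi_0$, $v_1(\varepsilon)=\varepsilon v_1'(\varepsilon)$, and $v_j(1)=0$. The boundary derivative may be exchanged with the expectation. Indeed, for fixed $\varepsilon$, the gradient is bounded by a multiple of $1+T^{-1/2}$, where $T$ is the time since the last switch, and this is integrable.

We know that $v_0+v_1=A\varphi/\varphi(\varepsilon)$. The function $\psi=\pi_1v_0-\pi_0v_1$ solves $\psi''=(m+\alpha+\beta)\psi$ and vanishes at $r=1$. Put $\mu=-\psi'(\varepsilon)/\psi(\varepsilon)$. Compare $\psi$ from above with a decaying exponential, and from below with the solution that vanishes at $r=\frac12$. This gives

$$
\sqrt{\alpha+\beta}\le\mu\le\sqrt{\alpha+\beta}+3 .
$$

The boundary conditions at $r=\varepsilon$ become

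$$
\psi(\varepsilon)=\pi_0(1-A),\qquad(1+\varepsilon\mu)\psi(\varepsilon)=\pi_1A/\varphi(\varepsilon).
$$

Hence $\theta=(\beta/\alpha)\big/\big(\varphi(\varepsilon)(1+\varepsilon\mu)\big)$.

Condition (A2) forces $\alpha+\beta\ge\kappa\varepsilon$, so (M) holds with $\lambda=\min(\alpha+\beta,1)$. Theorem 4 gives, on $E_{\rm out}$,

$$
\left|\frac{\mathbb Ec}\varepsilon-\frac{\beta/\alpha}{1+\varepsilon\sqrt{\alpha+\beta}}\right|\le C\delta\log^2(2+1/\delta),\qquad\delta=\frac\varepsilon{\min(\alpha+\beta,1)}.\tag{6.1}
$$

The factor $1+\varepsilon\sqrt{\alpha+\beta}$ is the one known for a single gated sphere [15, 12]. Estimate (6.1) shows that it governs any number of varicosities, with any correlations, once $\alpha+\beta\gg\varepsilon$. There is no upper restriction on the rates.

### 6.2. Synchronous and independent firing in tissue

In Corollary 2, let $\rho$ be constant and put $k=4\pi\rho$. Let the neurons be $(\varepsilon\alpha,\varepsilon\beta)$-Markov, so that switching and clearance occur on the same time scale.

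For independent firing, the law of large numbers gives $\rho_0=\pi_0\rho$. Hence $u\equiv\beta/\alpha$, in agreement with (1.1).

For synchronous firing, $\rho_0=\rho(1-J)$ for a single $(\alpha,\beta)$-chain $J$. Equation (1.4) reduces to

$$
\dot u=kJ-k(1-J)u .
$$

The stationary densities $q_0$ and $q_1$ of $u$ in the two states satisfy $q_1=uq_0$ and $kq_1'=\beta q_0-\alpha q_1$. The limit law of $c/\varepsilon$ therefore has density proportional to

$$
(1+u)\,u^{\beta/k-1}e^{-\alpha u/k},\qquad u>0,
$$

and its mean is $\frac\beta\alpha\big(1+\frac k{\alpha+\beta}\big)$.

By Theorems 3 and 6(c), for every joint law of these neurons, all limit points of the mean satisfy

$$
\frac\beta\alpha\le\lim\frac{\mathbb Ec}\varepsilon\le\frac\beta\alpha\Big(1+\frac k{\alpha+\beta}\Big).\tag{6.2}
$$

Both ends are attained. In this regime, correlations change the leading order, and the factor by which they do so can be arbitrarily large.

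### 6.3. Variance for a fixed number of varicosities

Fix $U$, the centers, and an irreducible Markov chain $J$ with every $\pi_0^{(n)}>0$. This covers the setting of [12] for equal spheres, without its assumption on the eigenvalues of the generator. After a change of length unit, (A1), (A2), and (M) hold for small $\varepsilon$, with $\delta$ of order $\varepsilon$. In this example, constants may depend on the fixed data.

Since $\Delta\bar w$ and $\Delta w^\circ$ are $O(\varepsilon)$ on a fixed domain, both gradients are $O(\varepsilon)$. Integrating the equation for $w^\circ$ gives $w^\circ=1+\theta^{(1)}+O(\varepsilon)$.

By regular perturbation theory, the principal eigenvalue of $-\Delta+a^\circ$ is $\gamma+O(\varepsilon^2)$, where

$$
\gamma=\frac{4\pi\varepsilon N}{(1+\theta^{(1)})|U|}.
$$

The corresponding eigenfunction is $|U|^{-1/2}+O(\varepsilon)$, and the rest of the spectrum stays bounded away from zero. So, for $x\in E_{\rm out}$,

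$$
\int_0^\infty\big|g_s(x,x_n)-|U|^{-1}e^{-\gamma s}\big|\,ds=O(1).
$$

Let $S(t)=\sum_nJ_n(t)$ be the number of firing neurons. Theorem 4 and Proposition 5 give, in $L^2$,

$$
\frac{c(x,t)}\varepsilon=\theta^{(1)}+\frac{4\pi\varepsilon(1+\theta^{(1)})}{|U|}\int_0^\infty e^{-\gamma s}\big(S(t-s)-\mathbb ES\big)\,ds+O(\varepsilon\log^2\varepsilon).
$$

The integral has variance $\gamma^{-1}\int_0^\infty e^{-\gamma s}\operatorname{Cov}(S(0),S(s))\,ds$. Therefore, on $E_{\rm out}$,

$$
\operatorname{Var}c(x,t)=\varepsilon^3\,\frac{4\pi(1+\theta^{(1)})^3}{N|U|}\int_0^\infty\operatorname{Cov}(S(0),S(s))\,ds+O(\varepsilon^{7/2}\log^2\varepsilon).\tag{6.3}
$$

This answers the variance question of [12] for equal spheres. Like the mean, the variance is constant in space to this order. Unlike the mean, it depends on the volume, the rates, and the correlations. For independent $(\alpha,\beta)$-Markov neurons the leading term is $4\pi\varepsilon^3\beta/(\alpha^2|U|)$, and for synchronous neurons it is $N$ times as large.

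## 7. Discussion

The insensitivity of (1.1) to firing correlations comes from averaging. A molecule survives for a time of order $1/\varepsilon$ and travels a distance of order $\varepsilon^{-1/2}$. If uptake is nearly deterministic when averaged over these scales, then the concentration is nearly deterministic and equals $\varepsilon\theta$ to leading order. Otherwise it remains random, it follows (1.3), and its mean exceeds $\varepsilon\theta$ at leading order somewhere in the domain. In this model, a population of neurons can therefore raise the ambient concentration by synchronizing, with no change in the firing statistics of any single neuron.

Some questions remain open. Apart from Theorem 6, our results concern equal, well-separated spheres, and we have not estimated the constants numerically. Theorem 4 identifies the leading term of the variance only when the standard deviation of $Z$ dominates the stated error. For independent neurons with rates of order one and $N$ of order $1/\varepsilon$ or larger, it gives only an upper bound.

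The conjecture in [12] does not specify an order on correlations, and Theorem 6 proves its first assertion for the orthant order. The conjecture also asserts that the effect of correlations grows when varicosities are closer together and when firing is slower. The gap in (6.2) has both features, since it increases with the density and decreases with $\alpha+\beta$ at fixed $\beta/\alpha$. We have not proved these two assertions in general.
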